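# Public-data Assisted Private Learning of Matrix Predictors: Optimal Rates and a Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the value of public data for differentially private learning of convex generalized linear models (GLMs) whose parameters are matrices bounded in Schatten-$p$ norm. The learner has $n$ private samples and $m$ unlabeled public samples, and may output an arbitrary predictor. In the worst case over the number and size of the matrices, the optimal excess risk changes form at $p=4/3$. For $p\ge 4/3$ it is $\tilde\Theta\big((n\epsilon)^{-1/\max\{2,p\}}\big)$ for every $m$, so public data is unnecessary. For $1<p<4/3$ and $m<n\epsilon$ it is
$$\tilde\Theta\left(\frac{1}{\sqrt{m+1}}\Big(\frac{m+1}{n\epsilon}\Big)^{2/q}\right),\qquad \frac1p+\frac1q=1 .$$
This rate remains optimal when the public data is labeled, and it can be polynomially better than both discarding the private data and treating all data as private. For $d\times d$ matrices of bounded nuclear norm, constant accuracy takes $\tilde\Theta(d^{1/4}/\epsilon)$ samples without public data, whereas unlabeled public data makes the dependence on $d$ polylogarithmic. Our algorithms solve $O(\log n)$ convex programs. Our lower bounds show that an approximately private output carries too little information to describe any useful predictor.

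## 1 Introduction

Differential privacy often makes learning depend on the dimension in problems where non-private learning does not. A common remedy is to supplement the sensitive records with public data, which is frequently unlabeled. Ullah, Menart, Bassily, Guzmán and Arora [UMB+24] studied this remedy for convex problems. In Euclidean stochastic convex optimization, they showed that labeled public data gives essentially nothing beyond two baselines: use only the public data, or treat everything as private. For Euclidean GLMs, they showed that unlabeled public data yields the dimension-independent rate $\tilde O(1/\sqrt{n\epsilon})$.

As they point out, the latter rate is also attainable with no public data if the output may leave the constraint set [ABG+22]. In that setting, public data changes the form of the predictor but does not improve its accuracy. For non-Euclidean GLMs they obtained the rate $\tilde O((n\epsilon)^{-1/(r+1)})$ with public data, where $r$ is the exponent of uniform convexity. They noted that no dimension-independent guarantee was known there without public data, even for unconstrained outputs.

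This leaves open whether public data improves *prediction* in the standard non-Euclidean geometries, and by how much. We answer this for the Schatten norms, the usual regularizers in matrix regression.

### 1.1 Our Contributions

Let $\mathcal E_p(n,m)$ be the minimax excess risk for convex Lipschitz GLMs whose parameter is a tuple of matrices with $\sum_i\|W^i\|_p^2\le1$. The worst case is taken over the number and size of the matrices, and arbitrary predictors are allowed. Section 2 gives the formal definition.

**Theorem 1.** *Let $1<p<\infty$, $1/p+1/q=1$, $\epsilon\le1$, $N=n\epsilon\ge1$ and $0<\delta\le\epsilon/(100n)$. Put $\bar m=\min\{m+1,N\}$. Then*
$$
\mathcal E_p(n,m)=
\begin{cases}
\tilde\Theta\big(N^{-1/\max\{2,p\}}\big), & p\ge 4/3,\\[4pt]
\tilde\Theta\big(\bar m^{-1/2}(\bar m/N)^{2/q}\big), & p<4/3 .
\end{cases}
$$
*A single matrix suffices for the lower bound if $p\ge4/3$, if $m=0$, or if $m+1\ge N$. For $p<4/3$ and $m+1\le N$, the lower bound also holds when the public data is labeled.*

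**Public data helps exactly when $p<4/3$.** For these $p$, it improves the optimal rate for a single matrix from $N^{-2/q}$ to $N^{-1/2}$. All of these norms are 2-uniformly convex and have the non-private rate $n^{-1/2}$. Nevertheless, the best exponent without public data tends to zero as $p\to1$. For $p<6/5$, no private learner can match the $N^{-1/3}$ guarantee of [UMB+24] without public data.

**Dimension-independent rates without public data.** Our upper bounds also apply to $\ell_p$, viewed as diagonal matrices. They give dimension-independent rates for every $1<p<\infty$, using nonlinear predictors. For $p\ge4/3$ these rates are optimal, and are faster than those obtained in [UMB+24] with public data. Their learner is proper and purely private, while ours is improper and approximately private.

**A trade-off that beats both baselines.** For $p<4/3$ the gains from the two datasets multiply. For example, take $p=8/7$ and $m=\sqrt N$ labeled public samples. Both baselines have error about $N^{-1/4}$, while the optimal error is about $N^{-3/8}$.

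**An exponential gap for the nuclear norm.** At $p=1$, constant accuracy takes $\tilde\Theta(d^{1/4}/\epsilon)$ samples without public data. With unlabeled public data, both sample sizes are polylogarithmic in $d$ (Theorem 7).

Two gaps remain. For $p<4/3$ and intermediate $m$, our matching lower bound uses $\Theta(m)$ matrices, and we do not know whether a single matrix admits a better trade-off. For the nuclear norm, our bounds on the private sample size match in $d$ but not in the accuracy.

### 1.2 Related Work

The closest work is [UMB+24]. Earlier limits on labeled public data appear in [LLHR24], and [GHN+23] gives a non-convex instance on which public and private data are better together. For binary classification, unlabeled public data makes every VC class privately learnable [ABM19]. Block et al. [BBD+24] give oracle-efficient learners which, for convex classes, use a private sample size scaling as $\alpha^{-5}$ at accuracy $\alpha$. We borrow their idea of adding noise to predictions on the public points and combine it with the iterative localization of [FKT20].

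Without public data, dimension-independent rates are known for Euclidean GLMs [JT14, SSTT21, ABG+22], and a logarithmic dependence on dimension is known for $\ell_1$ [BGM21]. Our algorithm uses the observation of [JT14] that isotropic noise has little effect on any one prediction. Private optimization over Schatten balls [GLL+23] and private trace regression [Zha24] have been studied with dimension-dependent rates. Those works concern constrained outputs or parameter estimation.

Lower bounds against arbitrary predictors are better understood under pure privacy, where sample complexity is governed by one-way communication [FX15]. The communication cost of inner products in symmetric norms is studied in [ABF23]. For matrices, the relevant phenomenon is the $\sqrt d$ cost of describing a quantum state classically [Raz99, GKK+07, GS19]. The rank-one case of our Lemma B.2 is a Gaussian analogue of that bound. Arunachalam, Quek and Smolin [AQS21] use communication to study purely private learning of quantum states. For approximate privacy, they rule out a particular reduction from stability.

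It was recently shown that a partial concept class can be online learnable but not privately learnable [Sep26]. Our results concern exact rates for standard convex classes.

## 2 Preliminaries

**Public-data assisted differential privacy.** An algorithm receives $n$ private examples and $m$ public examples. It is $(\epsilon,\delta)$-PA-DP if, for every fixed public dataset, it is $(\epsilon,\delta)$-differentially private (DP) under replacement of one private example. Throughout, we assume
$$0<\epsilon\le1,\qquad N:=n\epsilon\ge1,\qquad 0<\delta\le\epsilon/(100n).$$

**Schatten norms.** For a real matrix $A$, let $\|A\|_p$ be the $\ell_p$ norm of its singular values. Thus $p=1,2,\infty$ give the nuclear, Frobenius and operator norms. We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $q$ always denotes the conjugate of $p$.

**Matrix GLMs.** Parameters $w=(W^1,\dots,W^K)$ and features $x=(X^1,\dots,X^K)$ are tuples of $d\times d$ matrices, with $\langle w,x\rangle=\sum_i\langle W^i,X^i\rangle$. They range over
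$$\mathcal W=\Big\{w:\sum_i\|W^i\|_p^2\le1\Big\},\qquad \mathcal X=\Big\{x:\sum_i\|X^i\|_q^2\le1\Big\}.$$
The case $K=1$ is the Schatten ball, and $d=1$ is the Euclidean ball.

For each label $y$, the loss $\phi_y:\mathbb R\to\mathbb R$ is convex and 1-Lipschitz, with $|\phi_y(0)|\le1$. The risk of $f:\mathcal X\to\mathbb R$ under a distribution $\mathcal D$ is $L(f)=\mathbb E\,\phi_y(f(x))$, and $\hat L$ denotes an empirical risk.

**Minimax risk.** Private examples are i.i.d. from $\mathcal D$. Public examples are i.i.d. from its feature marginal, unless they are said to be labeled. For fixed $K,d,\phi$, consider
$$\inf_{(\epsilon,\delta)\text{-PA-DP algorithms}}\ \sup_{\mathcal D}\ \Big(\mathbb E L(\hat f)-\min_{w\in\mathcal W}L(\langle w,\cdot\rangle)\Big),$$
where the output $\hat f$ is any measurable function. We define $\mathcal E_p(n,m)$ as the supremum of this quantity over $K,d,\phi$.

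Implicit constants depend only on $p$. A tilde also hides powers of $\log n$ and $\log(1/\delta)$. It hides no dependence on $K$ or $d$, except for powers of $\log d$ in statements about $p=1$.

## 3 Lower Bounds for Improper Private Learning

### 3.1 Lower Bound for a Single Matrix

The hard instance hides a low-rank signal in a Gaussian matrix. Fix $p\in[1,2]$, $\gamma\in(0,1/20]$, and integers $d\ge10^4/\gamma^2$ and $1\le k\le d/16$. Let
$$\Theta=\{\theta=(U,V)\in(\mathbb R^{d\times k})^2:\ \|U\|_\infty,\|V\|_\infty\le2\sqrt d\},\qquad M(\theta)=\frac{UV^\top}{\sqrt d}.$$
Let $\mu$ be the standard Gaussian measure conditioned on $\Theta$. Define
$$\psi(Z)=\frac{Z}{4d^{1/2+1/q}}\,\mathbf 1\{\|Z\|_\infty\le4\sqrt d\},\qquad \omega=\frac\gamma{16}\Big(\frac kd\Big)^{1/q}.$$

To sample from $\mathcal D_\theta$, draw a uniform sign $s$ and $Z=\gamma M(\theta)+G$, where $G$ has i.i.d. standard Gaussian entries. Output $(x,y)=(s\psi(Z),s\omega)$. Note that $\|x\|_q\le1$. The loss is $\phi_y(t)=|t-y|$.

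**Theorem 2.** *Suppose that $m=0$, or that $k=1$ and $m\gamma^2\le1/400$. Suppose also that*
$$B:=10^{-3}\min\Big\{\frac d{\gamma^2k},\frac{\sqrt d}\gamma\Big\}\ \ge\ 400(\gamma^2N^2+1).\tag{1}$$
*Draw $\theta\sim\mu$ and all data from $\mathcal D_\theta$. Then every $(\epsilon,\delta)$-PA-DP algorithm, even given the public labels, has $\mathbb E L(\hat f)\ge\omega/3$. On the other hand, $\mathbb E\min_{\|W\|_p\le1}L(\langle W,\cdot\rangle)\le\omega/20$.*

**Proof Idea.** We compare two amounts of information about $\theta$.

First, any fixed predictor is useful for at most an $e^{1-B}$ fraction of the parameters. To prove this, we reveal the test point gradually through Brownian noise. The posterior of $(U,V)$ stays strongly log-concave, and a transport inequality shows that moderate information about $(U,V)$ barely moves the mean of $UV^\top$. This follows the entropic stability method of [CE22].

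Second, outside an event of small probability, a private output carries only $O(\gamma^2N^2)$ nats about $\theta$. Fingerprinting and score attacks [BUV14, CWZ23] control Fisher information, and a log-Sobolev inequality converts such control into an information bound, as in [ALPC19]. We prove a smoothed Fisher information bound, which lets $\delta$ be independent of the dimension.

Take $\gamma$ constant, $d=k^2$ and $k$ a large multiple of $N^2$. Then a signal of size $\omega\asymp N^{-2/q}$ cannot be learned. This exceeds $N^{-1/2}$ in order precisely when $q>4$, that is, when $p<4/3$. The full proof is in Appendix B.

### 3.2 Lower Bounds with Public Data

Placing independent copies of the instance in $\Theta(m)$ matrices gives the first bound below. The second extends the known-marginal lower bound of [ABG+22, UMB+24] to all $p$.

**Corollary 3.**

1. *For $1<p\le2$ and $m+1\le N$, we have $\mathcal E_p(n,m)=\Omega\big(\bar m^{-1/2}(\bar m/N)^{2/q}\big)$, even with labeled public data. If $m=0$, this holds with $K=1$.*
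2. *For all $1<p<\infty$ and all $m$, we have $\mathcal E_p(n,m)=\Omega(N^{-1/\max\{2,p\}})$, already with $K=1$.*

## 4 Private Learning with and without Unlabeled Public Data

### 4.1 Efficient Learning of Layered Models

Output perturbation pays for the sensitivity of the parameter multiplied by the Euclidean norm of the feature. We split each feature into layers so that a layer with large Euclidean norm has small sensitivity, once the earlier layers have been released.

A *layered model* consists of the following.

- A finite-dimensional Euclidean space $E$ with norm $|\cdot|$, and a second norm $\|\cdot\|\ge|\cdot|$ with dual $\|\cdot\|_*$.
- A function $\Psi:E\to[0,\infty)$ with $\Psi(0)=0$ that is 1-strongly convex with respect to $\|\cdot\|$, and a set $\mathcal C=\{\Psi\le\Lambda\}$.
- Maps $\Phi_0,\dots,\Phi_{\ell+1}:\mathcal X\to E$.
- Numbers $s_0\ge\dots\ge s_{\ell+1}=:\tau$ and $F_0,\dots,F_\ell$ such that, for every $x$,
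$$\sum_{i\ge l}\|\Phi_i(x)\|_*^2\le s_l^2\quad(l\le\ell+1),\qquad|\Phi_l(x)|\le F_l\quad(l\le\ell).$$

Its predictors are the functions $\sum_l\langle a_l,\Phi_l(\cdot)\rangle$ with all $a_l\in\mathcal C$. The last layer needs no Euclidean bound, because it is learned through the public data.

> **Algorithm 1: Private learning of a layered model**
>
> **Input:** private dataset, public features $x_1,\dots,x_m$, parameter $\lambda>0$.
>
> 1. Set $\rho=2\sqrt{\ln(2/\delta)}/\epsilon$, $t_*=\lceil\log_2(2m+2)\rceil$ and $f_0=0$. Form $\ell+1+t_*$ disjoint private batches of size $b=\lfloor n/(\ell+1+t_*)\rfloor$. Each $\hat L$ below uses a new batch, and each $g$ is a new standard Gaussian vector.
> 2. For $l=0,\dots,\ell$, let $(\hat a_l,\dots,\hat a_{\ell+1})$ minimize, over $a_l,\dots,a_{\ell+1}\in\mathcal C$,
> $$\hat L\Big(f_l+\sum_{i\ge l}\langle a_i,\Phi_i\rangle\Big)+\lambda\sum_{i\ge l}\Psi(a_i).$$
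> Release $f_{l+1}=f_l+\big\langle\hat a_l+\frac{2\rho s_l}{\lambda b}\,g,\ \Phi_l\big\rangle$.
> 3. If $m=0$ or $\tau=0$, return $f_{\ell+1}$. Otherwise define $Ta=m^{-1/2}\big(\langle a,\Phi_{\ell+1}(x_i)\rangle\big)_{i\le m}$ and $v_0=0$.
> 4. For $t=1,\dots,t_*$, set $\kappa_t=2^t\lambda/\tau^2$ and let $u_t$ minimize, over $a\in\mathcal C$,
> $$\hat L\big(f_{\ell+1}+\langle a,\Phi_{\ell+1}\rangle\big)+\lambda\Psi(a)+\frac{\kappa_t}2|Ta-v_{t-1}|^2 .$$
> Release $v_t=Tu_t+\frac{\rho\tau}{b\sqrt{\kappa_t\lambda}}\,g$.
> 5. Return $f_{\ell+1}+\langle\tilde a,\Phi_{\ell+1}\rangle$, where $\tilde a$ minimizes $|Ta-v_{t_*}|$ over $\mathcal C$.

**Theorem 4.** *Let $m\le N$, $\ell=O(\log n)$, $Q=\max\{s_0^2,s_0F_0,\dots,s_\ell F_\ell\}$ and $\lambda=\sqrt{Q/(\Lambda N)}$. Algorithm 1 is $(\epsilon,\delta)$-PA-DP. Its expected risk exceeds that of the best predictor in the model by*
$$\tilde O\left(\sqrt{\frac{\Lambda Q}N}+\tau\sqrt{\frac\Lambda{m+1}}\right).$$

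For $1<p\le2$, one may take $\ell=0$, $\Phi_0=0$, $\Phi_1(x)=x$ and $\Psi(w)=\frac1{2(p-1)}\sum_i\|W^i\|_p^2$, with $\mathcal C=\mathcal W$. This already gives a *proper* learner with rate $\tilde O(N^{-1/2})$ from $N$ public points.

### 4.2 Application: Schatten-$p$ GLMs

Grouping singular values by magnitude, as in real interpolation, produces the layers.

**Lemma 5.** *There are layered models with $\dim E=O(Kd^2\log(2dn))$ and the following properties.*

1. *For $1<p<2$ and any $\ell\ge0$: $\Lambda=2q(\ell+2)$, $s_l=O(2^{-l})$ and $F_l=O(2^{l(q/2-1)})$. Every $\langle w,\cdot\rangle$ with $w\in\mathcal W$ is uniformly within $1/n$ of a predictor in the model.*
2. *For $p\ge2$: $\ell=0$, $\tau=0$, $\Lambda=1$ and $s_0=F_0=O(N^{1/2-1/p})$. The uniform approximation error is $O(N^{-1/p})$.*

**Corollary 6.** *Algorithm 1 attains the upper bounds in Theorem 1. For $p\ge4/3$ it uses no public data.*

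*Proof.* For $p\ge2$, substitute part 2 of Lemma 5 in Theorem 4. For $p<2$, keep $\min\{m,\lfloor N\rfloor\}$ public points and substitute part 1. The excess risk is
$$\tilde O\left(\frac{\max\{1,2^{\ell(q/4-1)}\}}{\sqrt N}+\frac{2^{-\ell}}{\sqrt{\bar m}}\right).$$
If $q\le4$, discard the public points and choose $2^\ell\asymp\sqrt N$. If $q>4$, choose $2^\ell\asymp(N/\bar m)^{2/q}$. ∎

Corollaries 3 and 6 together prove Theorem 1.

### 4.3 Application: The Nuclear Norm

**Theorem 7.** *Let $p=1$, $K=1$ and $\alpha\le10^{-4}$. Consider $(\epsilon,\delta)$-PA-DP learning with expected excess risk at most $\alpha$.*

1. *If $d\ge C/\alpha^2$ for a sufficiently large absolute constant $C$, every learner for the absolute loss needs $m=\Omega(1/\alpha^2)$ or $N=\Omega(d^{1/4}/\alpha^{3/2})$. This holds even with labeled public data.*
2. *Without public data, $N=\tilde O(d^{1/4}/\alpha^2)$ suffices.*
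3. *With unlabeled public data, $m$ and $N$ of order $\tilde O(\log(2d)/\alpha^2)$ suffice.*

The algorithm for part 2 adds noise to a sketch of a matrix square root. Squaring the sketch produces noise of size $\sigma^2\sqrt d$ in a prediction, so a noise level of $\sigma=d^{-1/4}$ is tolerable.

Nuclear-norm predictors can be written as expectation values of quantum states on $\lceil\log_2(2d)\rceil$ qubits (Appendix C.3). Part 1 therefore shows that agnostic learning of quantum states under approximate privacy, with no public data, needs exponentially many examples in the number of qubits.

## References

- [ABF23] A. Andoni, J. Błasiok, A. Filtser. Communication complexity of inner product in symmetric normed spaces. ITCS 2023.
- [ABG+22] R. Arora, R. Bassily, C. Guzmán, M. Menart, E. Ullah. Differentially private generalized linear models revisited. NeurIPS 2022.
- [ABM19] N. Alon, R. Bassily, S. Moran. Limits of private learning with access to public data. NeurIPS 2019.
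- [ALPC19] E. Aras, K.-Y. Lee, A. Pananjady, T. Courtade. A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. ISIT 2019.
- [AQS21] S. Arunachalam, Y. Quek, J. Smolin. Private learning implies quantum stability. NeurIPS 2021.
- [BBD+24] A. Block, M. Bun, R. Desai, A. Shetty, S. Wu. Oracle-efficient differentially private learning with public data. arXiv:2402.09483.
- [BBG18] B. Balle, G. Barthe, M. Gaboardi. Privacy amplification by subsampling: tight analyses via couplings and divergences. NeurIPS 2018.
- [BCL94] K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. Invent. Math., 1994.
- [BE02] O. Bousquet, A. Elisseeff. Stability and generalization. JMLR, 2002.
- [BGM21] R. Bassily, C. Guzmán, M. Menart. Differentially private stochastic optimization: new results in convex and non-convex settings. NeurIPS 2021.
- [BL00] S. Bobkov, M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. GAFA, 2000.
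- [BUV14] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
- [CE22] Y. Chen, R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. FOCS 2022.
- [CWZ23] T. Cai, Y. Wang, L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. Preprint, 2023.
- [DR14] C. Dwork, A. Roth. The Algorithmic Foundations of Differential Privacy. 2014.
- [DS01] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, 2001.
- [FKT20] V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in linear time. STOC 2020.
- [FX15] V. Feldman, D. Xiao. Sample complexity bounds on differentially private learning via communication complexity. SIAM J. Comput., 2015.
- [GHN+23] A. Ganesh et al. Why is public pretraining necessary for private model training? ICML 2023.
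- [GKK+07] D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. STOC 2007.
- [GLL+23] S. Gopi, Y. T. Lee, D. Liu, R. Shen, K. Tian. Private convex optimization in general norms. SODA 2023.
- [GS19] D. Gosset, J. Smolin. A compressed classical description of quantum states. TQC 2019.
- [JT14] P. Jain, A. Thakurta. (Near) dimension independent risk bounds for differentially private learning. ICML 2014.
- [KST08] S. Kakade, K. Sridharan, A. Tewari. On the complexity of linear prediction. NeurIPS 2008.
- [LLHR24] A. Lowy, Z. Li, T. Huang, M. Razaviyayn. Optimal differentially private model training with public data. ICML 2024.
- [Raz99] R. Raz. Exponential separation of quantum and classical communication complexity. STOC 1999.
- [Sep26] Separating online and private learnability using random graphs. arXiv:2612.36889.
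- [SSTT21] S. Song, T. Steinke, O. Thakkar, A. Thakurta. Evading the curse of dimensionality in unconstrained private GLMs. AISTATS 2021.
- [UMB+24] E. Ullah, M. Menart, R. Bassily, C. Guzmán, R. Arora. Public-data assisted private stochastic optimization: power and limitations. arXiv:2403.03856.
- [Ver10] S. Verdú. Mismatched estimation and relative entropy. IEEE Trans. Inf. Theory, 2010.
- [Zha24] M. Zha. Near-optimal differentially private low-rank trace regression with guaranteed private initialization. arXiv:2403.15999.

## A Additional Preliminaries

**Fact A.1** [DR14, BBG18]. Adding $\rho\Delta g$ to a statistic of Euclidean sensitivity $\Delta$ is $(\epsilon,\delta)$-DP, where $g$ is standard Gaussian and $\rho=2\sqrt{\ln(2/\delta)}/\epsilon$. Running an $(\epsilon,\delta)$-DP algorithm on $n$ records sampled without replacement from $n'$ records is $(\epsilon',\delta')$-DP, with $e^{\epsilon'}-1=\frac n{n'}(e^\epsilon-1)$ and $\delta'=\frac n{n'}\delta$.

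**Fact A.2** [BL00]. Let $\pi$ be $\frac12$-strongly log-concave, meaning that it has density $e^{-h}$ on a convex body with $\nabla^2h\succeq\frac12I$. Then, for all smooth $F$ and all probability measures $\nu$,
$$\operatorname{Cov}(\pi)\preceq2I,\qquad\operatorname{Ent}_\pi(F^2)\le4\,\mathbb E_\pi|\nabla F|^2,\qquad \mathrm W_2^2(\nu,\pi)\le4\,\mathrm{KL}(\nu\|\pi).$$
Here $\operatorname{Ent}(u)=\mathbb E[u\ln u]-\mathbb Eu\ln\mathbb Eu$, and $\mathrm W_2$ is the quadratic Wasserstein distance.

**Fact A.3** [DS01]. For a $d\times k$ standard Gaussian matrix with $k\le d$, each of the events $\sigma_{\max}>\sqrt d+\sqrt k+u$ and $\sigma_{\min}<\sqrt d-\sqrt k-u$ has probability at most $e^{-u^2/2}$.

**Fact A.4** [BCL94]. For $1<r\le2$, the function $\frac1{2(r-1)}\|A\|_r^2$ is 1-strongly convex with respect to $\|\cdot\|_r$.

**Fact A.5** [KST08]. For $\mathcal C$ as in Section 4.1, the Rademacher complexity of $\{\langle a,\cdot\rangle:a\in\mathcal C\}$ on $m$ points of dual norm at most $\tau$ is at most $\tau\sqrt{2\Lambda/m}$.

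We also use the following form of the stability argument of [BE02].

**Lemma A.6.** *Let the loss of each example be convex and $s$-Lipschitz in $a$, and let $\Psi$ be 1-strongly convex, both with respect to a norm $\|\cdot\|$. Let $R(a)=\lambda\Psi(a)+\frac\kappa2|Ta-v|^2$, with $T$ linear and $\kappa\ge0$. Let $\hat a$ minimize $\hat L+R$ over a compact convex set, using $b$ examples. Replacing one example changes $\hat a$ by a vector $\Delta$ with*
$$\|\Delta\|\le\frac{2s}{\lambda b},\qquad\kappa|T\Delta|^2\le\frac{s^2}{\lambda b^2}.$$
*For i.i.d. examples, $\mathbb E[(L+R)(\hat a)]\le\min(L+R)+2s^2/(\lambda b)$.*

*Proof.* Adding the strong convexity inequalities at the two minimizers gives $\lambda\|\Delta\|^2+\kappa|T\Delta|^2\le2s\|\Delta\|/b$. Both bounds on $\Delta$ follow. Exchanging a training example with a fresh one gives $\mathbb E[L(\hat a)-\hat L(\hat a)]\le2s^2/(\lambda b)$. Finally, $\mathbb E\min(\hat L+R)\le\min(L+R)$. ∎

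## B Missing Proofs from Section 3

We use the notation of Section 3.1. On $\Theta$ we have $\|M\|_\infty\le4\sqrt d$ and $\|M\|_2\le4\sqrt{kd}\le d$. The first two derivatives of $M$ in a direction $h=(\dot U,\dot V)$ are
$$M'=(\dot UV^\top+U\dot V^\top)/\sqrt d,\qquad M''=2\dot U\dot V^\top/\sqrt d.$$
Consequently,
$$\|M'\|_2^2\le8|h|^2,\qquad\|M''\|_1\le|h|^2/\sqrt d.\tag{2}$$

### B.1 A Useful Predictor Needs Much Information

For a probability measure $\pi$ on $\Theta$, let $\pi[t,\xi]$ have density proportional to $\exp(\langle\xi,M\rangle-\frac t2\|M\|_2^2)$ with respect to $\pi$. This is the posterior after observing $\xi=tM+\sqrt t\,G$. Note that $\pi[t,\xi][t',\xi']=\pi[t+t',\xi+\xi']$.

Call $(t,\xi)$ *weak* if $\|\xi-tM(\theta)\|_\infty\le\sqrt d/4$ for all $\theta\in\Theta$. In particular, $(0,0)$ is weak.

**Lemma B.1.** *If $t\le1/400$ and $\theta\in\Theta$, then $(t,\,tM(\theta)+\sqrt t\,G)$ is weak with probability at least $1-e^{-d/2}$. If $(t,\xi)$ is a sum of two weak pairs, then $\mu[t,\xi]$ is centered and $\frac12$-strongly log-concave.*

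*Proof.* By Fact A.3, $\|G\|_\infty\le3\sqrt d$ with the stated probability. The first claim follows because $8t+3\sqrt t\le1/4$.

For the second claim, the negative log-density of $\mu[t,\xi]$ has second derivative
$$|h|^2+t\|M'\|_2^2-\langle\xi-tM,M''\rangle\ \ge\ |h|^2/2,$$
by (2). The measure is centered because it is invariant under $\theta\mapsto-\theta$. ∎

For an odd measurable function $g:\mathbb R^{d\times d}\to[-1,1]$, define
$$\operatorname{adv}_g(\theta)=\mathbb E\,g(\gamma M(\theta)+G),\qquad A_g=\{\theta\in\Theta:\operatorname{adv}_g(\theta)\ge1/2\}.$$

**Lemma B.2.** *Suppose that $\pi=\mu$, or that $k=1$ and $\pi=\mu[t_0,\zeta]$ for a weak pair $(t_0,\zeta)$. Then $\pi(A_g)\le e^{1-B}$ for every such $g$, with $B$ as defined in (1).*

*Proof.* Write $A=A_g$. We may assume $\pi(A)=e^{-\beta}>0$. Let $\nu=\pi(\cdot\mid A)$. Draw $\theta\sim\nu$ and set $\xi_t=tM(\theta)+G_t$ for $0\le t\le\gamma^2$, where $G_t$ is a standard matrix-valued Brownian motion.

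For a prior $\chi\in\{\mu,\pi,\nu\}$, let $P^\chi_t$ be the law that $\xi_t$ would have under that prior. Put $\chi_t=\chi[t,\xi_t]$ and $\bar M^\chi_t=\mathbb E_{\chi_t}M$.

*Step 1: the posterior means must differ.* Under $\mu$ the law of $M$ is symmetric, so $\mathbb E_\mu\operatorname{adv}_g=0$. In contrast, $\mathbb E_\nu\operatorname{adv}_g\ge1/2$. Since $\xi_{\gamma^2}/\gamma$ has the law of $\gamma M+G$, the total variation distance between $P^\nu_{\gamma^2}$ and $P^\mu_{\gamma^2}$ is at least $1/4$. Pinsker's inequality gives
$$\frac18\le\mathrm{KL}(P^\nu_{\gamma^2}\|P^\mu_{\gamma^2})=\frac12\int_0^{\gamma^2}\mathbb E\|\bar M^\nu_t-\bar M^\mu_t\|_2^2\,dt.\tag{3}$$

The equality is the mismatched estimation identity of [Ver10], which we verify here. The log-density of $P^\chi_t$ relative to $\mathcal N(0,tI)$ is
$$\Gamma_\chi(t,\xi)=\ln\mathbb E_\chi e^{\langle\xi,M\rangle-t\|M\|_2^2/2}.$$
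It satisfies $\nabla\Gamma_\chi(t,\xi_t)=\bar M^\chi_t$ and $(\partial_t+\frac12\Delta)\Gamma_\chi=-\frac12\|\nabla\Gamma_\chi\|_2^2$. Since $\mathbb E[M\mid\xi_t]=\bar M^\nu_t$, Itô's formula gives
$$\frac d{dt}\mathbb E\,\Gamma_\chi(t,\xi_t)=\mathbb E\Big[\langle\bar M^\chi_t,\bar M^\nu_t\rangle-\frac12\|\bar M^\chi_t\|_2^2\Big].$$
Subtracting the case $\chi=\mu$ from the case $\chi=\nu$ and integrating proves the equality.

*Step 2: the posteriors stay close in divergence.* We have $\nu_t=\pi_t(\cdot\mid A)$, so $\beta_t:=\mathrm{KL}(\nu_t\|\pi_t)=-\ln\pi_t(A)$. By Bayes' rule, $dP^\nu_t/dP^\pi_t=e^{\beta-\beta_t}$. Hence $\Pr[\beta_t\ge\beta+u]\le e^{-u}$ for $u\ge0$. With $\bar\beta=\beta+1$, this gives
$$\mathbb E\beta_t\le\bar\beta,\qquad\mathbb E\beta_t^2\le2\bar\beta^2.\tag{4}$$

*Step 3: small divergence barely moves the mean.* Condition on $\xi_t$ and suppose that $(t,\xi_t)$ is weak. By Lemma B.1, both $\pi_t$ and $\mu_t$ are centered and satisfy Fact A.2. So there is a coupling of $(U,V)\sim\pi_t$ and $(U+\dot U,V+\dot V)\sim\nu_t$ with
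$$\mathbb E\big[\|\dot U\|_2^2+\|\dot V\|_2^2\big]\le4\beta_t.$$

Fix a matrix $S$ with $\|S\|_2=1$. Every column of $U$ and of $V$ has second moment matrix at most $2I$. Therefore $\mathbb E\|SV\|_2^2\le2k$ and $\mathbb E\|S^\top U\|_2^2\le2k$. By Cauchy–Schwarz,
$$\sqrt d\,\langle S,\bar M^\nu_t-\bar M^\pi_t\rangle=\mathbb E\big[\langle SV,\dot U\rangle+\langle S^\top U,\dot V\rangle+\langle S,\dot U\dot V^\top\rangle\big]\le4\sqrt{k\beta_t}+2\beta_t.$$
Taking the supremum over $S$ gives $\|\bar M^\nu_t-\bar M^\pi_t\|_2^2\le(32k\beta_t+8\beta_t^2)/d$.

If $\pi=\mu$, then $\bar M^\pi_t=\bar M^\mu_t$. Otherwise $k=1$, and the second moment bound gives $\|\mathbb E\,UV^\top\|_\infty\le2$ under both $\pi_t$ and $\mu_t$. Each of $\bar M^\pi_t$ and $\bar M^\mu_t$ then has Frobenius norm at most 2. In either case,
$$\|\bar M^\nu_t-\bar M^\mu_t\|_2^2\le\frac{64k\beta_t+16\beta_t^2}d+32.$$

*Step 4: combining the bounds.* The pair $(t,\xi_t)$ fails to be weak with probability at most $e^{-d/2}$. That event contributes at most $4d^2e^{-d/2}\le1$ to the integrand in (3). Using (4) and $\gamma\le1/20$,
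$$\frac18\le\frac{\gamma^2(32k\bar\beta+16\bar\beta^2)}d+\frac{33}{800}.$$
One of the two terms containing $\bar\beta$ is therefore at least $1/25$. So $\bar\beta\ge d/(800\gamma^2k)$ or $\bar\beta\ge\sqrt d/(20\gamma)$. In both cases $\bar\beta\ge B$. ∎

### B.2 A Private Output Carries Little Information

**Lemma B.3.** *Let $\mathcal B$ be an $(\epsilon,\delta)$-DP algorithm with finite range that takes $n$ points of a Euclidean space. Let $p_o(z)$ be the probability that it outputs $o$ on i.i.d. samples from $\mathcal N(z,I)$. There are smooth functions $H_o$ such that, at every $z$,*
$$H_o^2\le p_o,\qquad\sum_oH_o^2\ge\frac{49}{50},\qquad\sum_o|\nabla H_o|^2\le2N^2.$$

*Proof.* Let $n'=\max\{n,\lceil50N^2\rceil\}$. For a dataset $\mathbf Z=(Z_1,\dots,Z_{n'})$, let $r_o(\mathbf Z)$ be the probability of output $o$ when $\mathcal B$ is run on $n$ records sampled without replacement. Let $\epsilon',\delta'$ be as in Fact A.1. Then $e^{\epsilon'/2}-1\le(e^{\epsilon'}-1)/2\le N/n'$.

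For $u\ge v\ge0$ we have
$$(\sqrt u-\sqrt v)^2\le(e^{\epsilon'/2}-1)^2v+(u-e^{\epsilon'}v)_+,$$
because the derivative of the left side in $u$ lies in $[0,1]$. For neighboring $\mathbf Z,\mathbf Z'$, summing over outputs and using privacy in both directions gives
$$\sum_o\Big(\sqrt{r_o(\mathbf Z)}-\sqrt{r_o(\mathbf Z')}\Big)^2\le\Big(\frac N{n'}\Big)^2+\frac{2n\delta}{n'}.$$
Now let the $Z_i$ be i.i.d. from $\mathcal N(z,I)$. The Efron–Stein inequality yields
$$\sum_o\operatorname{Var}\sqrt{r_o(\mathbf Z)}\ \le\ \eta:=\frac{N^2}{2n'}+n\delta .$$
Our assumptions give $\eta\le1/50$ and $n'\eta\le N^2/2+n'\epsilon/100\le2N^2$.

Define $H_o(z)=\mathbb E\sqrt{r_o(\mathbf Z)}$, which is smooth in $z$. Since $\mathbb E\,r_o(\mathbf Z)=p_o(z)$, we have $p_o-H_o^2=\operatorname{Var}\sqrt{r_o}$. This proves the first two claims.

For the third, differentiating the Gaussian density gives $\nabla H_o=\mathbb E\big[\sqrt{r_o}\sum_i(Z_i-z)\big]$. The coordinates of $\sum_i(Z_i-z)/\sqrt{n'}$ are centered and orthonormal in $L_2$. Bessel's inequality gives $|\nabla H_o|^2\le n'\operatorname{Var}\sqrt{r_o}$, and we sum over $o$. ∎

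### B.3 Proof of Theorem 2

**The comparator.** By Fact A.3, with $\mu$-probability at least $1-4e^{-d/32}$, all singular values of $U$ and $V$ are at least $\sqrt d/2$. On this event $\|M\|_2\ge\sqrt{kd}/4$, and we take
$$W=\frac{4\omega d^{1/2+1/q}}{\gamma\|M\|_2^2}\,M.$$
Since $M$ has rank $k$, we have $\|M\|_p\le k^{1/p-1/2}\|M\|_2$. Hence $\|W\|_p\le16\omega(d/k)^{1/q}/\gamma=1$.

Except with probability $e^{-d/2}$, we have $\|Z\|_\infty\le4\sqrt d$, and then
$$\langle W,\psi(Z)\rangle=\omega+\frac{\omega\langle M,G\rangle}{\gamma\|M\|_2^2}.$$
As $\gamma\|M\|_2\ge25$, the risk of $W$ is at most $\omega(1/25+e^{-d/2})$. For the remaining $\theta$ take $W=0$, which has risk $\omega$. The average risk is at most $\omega/20$.

**From predictors to finitely many tests.** Given $f$, let $\bar f$ be $f/\omega$ clipped to $[-1,1]$, and set
$$g_f(Z)=\tfrac12\big(\bar f(\psi(Z))-\bar f(-\psi(Z))\big).$$
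This function is odd. Since $|f(x)-s\omega|\ge\omega(1-s\bar f(x))$,
$$L(f)\ge\omega\big(1-\operatorname{adv}_{g_f}(\theta)\big).\tag{5}$$

The functions $\operatorname{adv}_g$ are bounded by 1 and satisfy $|\operatorname{adv}_g(\theta)-\operatorname{adv}_g(\theta')|\le\gamma\|M(\theta)-M(\theta')\|_2$. By the Arzelà–Ascoli theorem, there is a finite family of odd tests $g_o$ such that every $\operatorname{adv}_g$ is uniformly within $1/20$ of some $\operatorname{adv}_{g_o}$. Let $O$ be the first such index for $g_{\hat f}$.

**Bounding the success probability.** Condition on the signs and the matrices $Z_1,\dots,Z_m$ that generate the public examples. The posterior of $\theta$ is $\pi=\mu[m\gamma^2,\gamma\sum_iZ_i]$. By Lemma B.1, this pair is weak except with probability $e^{-d/2}$. Assume that it is weak.

The index $O$ is an $(\epsilon,\delta)$-DP function of the $n$ Gaussian matrices that generate the private examples. Apply Lemma B.3 and put $h_o(\theta)=H_o(\gamma M(\theta))$. By (2), $\sum_o|\nabla h_o|^2\le16\gamma^2N^2$. Fact A.2 then gives
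$$\sum_o\operatorname{Ent}_\pi(h_o^2)\le64\gamma^2N^2.$$

Write $A_o=A_{g_o}$. Lemma B.2 gives $\mathbb E_\pi e^{B\mathbf 1_{A_o}}\le1+e\le e^2$. By the variational formula for entropy,
$$B\,\mathbb E_\pi[h_o^2\mathbf 1_{A_o}]\le\operatorname{Ent}_\pi(h_o^2)+2\,\mathbb E_\pi h_o^2 .$$
The $h_o^2$ lie below the output probabilities and miss at most $1/50$ of their total. Summing over $o$, removing the conditioning, and using (1),
$$\Pr[\theta\in A_O]\le\frac{64\gamma^2N^2+2}B+\frac1{50}+e^{-d/2}\le\frac15.$$
Therefore $\mathbb E\operatorname{adv}_{g_{\hat f}}(\theta)\le\frac1{20}+\frac12+\frac12\cdot\frac15<\frac23$. By (5), $\mathbb EL(\hat f)\ge\omega/3$. ∎

### B.4 Proof of Corollary 3

**Part 1.** Let $n_1=\lceil n/(m+1)\rceil$ and $N_1=n_1\epsilon$. Then $1\le N_1\le2N/\bar m$ and $\delta\le\epsilon/(100n_1)$. Choose
$$\gamma=1/20,\qquad k=\lceil10^5N_1^2\rceil,\qquad d=k^2 .$$
Theorem 2 applies to learners with at most $n_1$ private examples and no public data, and $\omega=\Omega((\bar m/N)^{2/q})$. This proves the case $m=0$.

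For general $m$, let $K=4(m+1)$ and draw $\theta_1,\dots,\theta_K$ independently from $\mu$. To generate an example, choose $i\in[K]$ uniformly and draw $(X,y)\sim\mathcal D_{\theta_i}$. Put $X$ in position $i$, put zeros elsewhere, and use the label $y/\sqrt K$. The individual comparators, each divided by $\sqrt K$, form an element of $\mathcal W$ with expected risk at most $\omega/(20\sqrt K)$.

Fix $i$. By Markov's inequality, with probability at least $1/2$, position $i$ receives no public example and at most $n_1$ private examples. Condition on such an assignment of positions and on all examples in other positions. These are independent of $\theta_i$.

The restriction of $\sqrt K\hat f$ to position $i$ is now a DP learner covered by Theorem 2. Since losses are nonnegative, averaging over $i$ gives $\mathbb EL(\hat f)\ge\omega/(6\sqrt K)$. The expected excess risk is thus at least $\omega/(10\sqrt K)$.

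**Part 2.** Let $r=\max\{2,p\}$ and $d=\lceil4N\rceil$. Take the feature uniform on $X_1,\dots,X_d$, where $X_j=e_je_j^\top$ if $p\ge2$ and $X_j=e_je_1^\top$ otherwise. Label $X_j$ by $\sigma_jd^{-1/r}$, for independent uniform signs $\sigma_j$. A matrix of Schatten-$p$ norm one has zero absolute loss.

Flipping $\sigma_j$ leaves the public data unchanged and changes $n/d$ private examples on average. Each change moves the output law by at most $\epsilon+\delta\le2\epsilon$ in total variation. The two output laws are therefore within $2N/d\le1/2$ of each other. It follows that $\mathbb E|\hat f(X_j)-\sigma_jd^{-1/r}|\ge d^{-1/r}/2$ for each $j$. ∎

## C Missing Proofs from Section 4

### C.1 Proof of Theorem 4

Strong convexity gives $\|a\|\le\sqrt{2\Lambda}$ on $\mathcal C$. If $b=0$, then $n$ is bounded by a constant and we return the zero predictor, which meets the bound. Assume $b\ge1$.

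**Privacy.** In round $l$ of step 2, apply Lemma A.6 with the norm $(\sum_{i\ge l}\|a_i\|^2)^{1/2}$. Since $|\cdot|\le\|\cdot\|$, the Euclidean sensitivity of $\hat a_l$ is at most $2s_l/(\lambda b)$. In step 4, the same lemma bounds the sensitivity of $Tu_t$ by $\tau/(b\sqrt{\kappa_t\lambda})$.

By Fact A.1, each release is $(\epsilon,\delta)$-DP in its own batch. The batches are disjoint, and later steps depend on earlier batches only through released values. Hence the algorithm is $(\epsilon,\delta)$-PA-DP.

**Utility of step 2.** Let $L^*$ be the least risk in the model, and define
$$V_l=\min_{a_l,\dots,a_{\ell+1}\in\mathcal C}\ L\Big(f_l+\sum_{i\ge l}\langle a_i,\Phi_i\rangle\Big)+\lambda\sum_{i\ge l}\Psi(a_i).$$
Then $V_0\le L^*+(\ell+2)\lambda\Lambda$.

To bound $V_{l+1}$, substitute the vectors $\hat a_{l+1},\dots,\hat a_{\ell+1}$ computed in round $l$. The noise in that round changes any fixed prediction by at most $2\rho s_lF_l/(\lambda b)$ in expectation. Using Lemma A.6 and $\Psi\ge0$,
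$$\mathbb EV_{l+1}\le\mathbb EV_l+\frac{2s_l^2+2\rho s_lF_l}{\lambda b}.$$
Since $1/b\le\rho/b=\tilde O(1/N)$, summing gives
$$\mathbb EV_{\ell+1}\le L^*+\tilde O\Big(\lambda\Lambda+\frac Q{\lambda N}\Big).\tag{6}$$
If the algorithm stops at step 3, then $L(f_{\ell+1})\le V_{\ell+1}+\tau\sqrt{2\Lambda}$, and the theorem follows.

**Utility of step 4.** Let $J(a)=L(f_{\ell+1}+\langle a,\Phi_{\ell+1}\rangle)+\lambda\Psi(a)$, so that $\min_{\mathcal C}J=V_{\ell+1}$. On $\mathcal C$ we have $\frac{\kappa_1}2|Ta|^2\le2\lambda\Lambda$. Lemma A.6 gives
$$\mathbb EJ(u_1)\le\mathbb EV_{\ell+1}+2\lambda\Lambda+\frac{2\tau^2}{\lambda b}.$$
In round $t+1$, condition on the past and compare with $u_t$, which is independent of the new batch. This gives
$$\mathbb EJ(u_{t+1})-\mathbb EJ(u_t)\le\frac{\kappa_{t+1}}2\,\mathbb E|Tu_t-v_t|^2+\frac{2\tau^2}{\lambda b}=\frac{m\rho^2\tau^2}{\lambda b^2}+\frac{2\tau^2}{\lambda b}.$$
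Because $m\le N$ and $\tau^2\le Q$, each increment is $\tilde O(Q/(\lambda N))$. So $\mathbb EJ(u_{t_*})$ also satisfies the bound in (6).

**Utility of step 5.** Projection onto the convex set $T\mathcal C$ is nonexpansive. Since $2^{t_*}\ge m$,
$$\mathbb E|T(\tilde a-u_{t_*})|\le\frac{\sqrt m\,\rho\tau}{b\sqrt{\kappa_{t_*}\lambda}}\le\frac{\rho\tau^2}{\lambda b}.$$
Symmetrization, the contraction inequality and Fact A.5 give
$$\mathbb E\sup_{a\in\mathcal C-\mathcal C}\Big(\mathbb E_x|\langle a,\Phi_{\ell+1}(x)\rangle|-\frac1m\sum_i|\langle a,\Phi_{\ell+1}(x_i)\rangle|\Big)\le4\tau\sqrt{\frac{2\Lambda}m}.$$
The empirical average here is at most $|Ta|$. Replacing $u_{t_*}$ by $\tilde a$ therefore raises the expected risk by at most $\rho\tau^2/(\lambda b)+4\tau\sqrt{2\Lambda/m}$. Substituting the value of $\lambda$ completes the proof. ∎

### C.2 Proof of Lemma 5

For $p=2$, take $\Phi_0(x)=x$, $\Phi_1=0$ and $\Psi=\frac12|\cdot|^2$. Assume now that $p\ne2$, and first that $K=1$.

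**The space.** Let $j_*=\lceil\log_2(dn^p)\rceil$. Let $E$ consist of sequences $A=(A_0,\dots,A_{j_*})$ of $d\times d$ matrices, with
$$\langle A,A'\rangle=\sum_j2^{-j}\langle A_j,A'_j\rangle,\qquad\|A\|_{(r)}=\Big(\sum_j2^{-j}\|A_j\|_r^r\Big)^{1/r}.$$
Thus $|\cdot|=\|\cdot\|_{(2)}$, and Hölder's inequality holds for these norms. The norm $\|A\|_{(r)}$ is the Schatten-$r$ norm of the block-diagonal matrix with blocks $2^{-j/r}A_j$, so Fact A.4 applies to it.

**Parameters.** For $\|W\|_p\le1$, let $W_j$ be the part of its singular value decomposition with $\sigma^p\in(2^{-j-1},2^{-j}]$. Put $a(W)=(2^{j/p}W_j)_{j\le j_*}$. Each component has operator norm at most one. Hence, for every $r\ge1$,
$$\|a(W)\|_{(r)}^r\le\sum_j2^{-j}\operatorname{rank}W_j\le2.\tag{7}$$

**Features.** For $\|X\|_q\le1$, put $Y=(2^{j/q}X)_{j\le j_*}$. Then
$$\langle a(W),Y\rangle=\sum_{j\le j_*}\langle W_j,X\rangle,$$
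which is within $(d2^{-j_*})^{1/p}\le1/n$ of $\langle W,X\rangle$.

For $s$ an integer power of two, let $Y^{[s]}$ keep, in every component, the singular values in $(s/2,s]$. Then $Y=\sum_sY^{[s]}$. A singular value $\sigma$ of $X$ contributes to component $j$ of $Y^{[s]}$ only if $2^{-j}<(2\sigma/s)^q$. These weights $2^{-j}$ sum to at most $2(2\sigma/s)^q$. Summing over $\sigma$ gives
$$\|Y^{[s]}\|_{(r)}\le2^{(q+1)/r}s^{1-q/r}.\tag{8}$$

**The case $p<2$.** Let $r'=q(\ell+2)$ and let $r\in(1,2)$ be its conjugate. Define
$$\|A\|=\max\{\|A\|_{(r)},\|A\|_{(2)}\},\qquad\Psi(A)=\frac{r'-1}2\|A\|_{(r)}^2+\frac12\|A\|_{(2)}^2 .$$
By Fact A.4, $\Psi$ is 1-strongly convex with respect to $\|\cdot\|$. By (7), $\Psi(a(W))\le2r'=\Lambda$. Also $\|\cdot\|_*\le\min\{\|\cdot\|_{(r')},\|\cdot\|_{(2)}\}$. Take the layers
$$\Phi_0=\sum_{s\ge2}Y^{[s]},\qquad\Phi_l=Y^{[2^{1-l}]}\quad(1\le l\le\ell),\qquad\Phi_{\ell+1}=\sum_{s\le2^{-\ell}}Y^{[s]}.$$

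We bound them using (8).

- Since $q>2$, a geometric sum gives $\|\Phi_0\|_*\le|\Phi_0|=O(1)$.
- For $1\le l\le\ell$, we have $|\Phi_l|=O(2^{l(q/2-1)})$.
- We have $\|Y^{[s]}\|_{(r')}\le2s^{1-1/(\ell+2)}$, and this exponent is at least $1/2$. Therefore $\|\Phi_l\|_*=O(2^{-l})$ for $1\le l\le\ell+1$.

These give the stated $s_l$ and $F_l$. Choosing every $a_l=a(W)$ gives the predictor $\langle a(W),Y\rangle$.

**The case $p>2$.** Take $\|\cdot\|=|\cdot|$ and $\Psi=\frac12|\cdot|^2$, so $\Psi(a(W))\le1$ by (7). Let $S\asymp N^{1/q}$ be a power of two, and set $\Phi_0=\sum_{s\le S}Y^{[s]}$ and $\Phi_1=0$. Since $1<q<2$, inequality (8) gives
$$|\Phi_0|=O(S^{1-q/2})=O(N^{1/2-1/p}),\qquad\|Y-\Phi_0\|_{(1)}=O(S^{1-q})=O(N^{-1/p}).$$
The second quantity bounds the additional approximation error, because the components of $a(W)$ have operator norm at most one.

**Several matrices.** Use one copy of $E$ for each $i\in[K]$. Combine the norms in $\ell_2$ and add the regularizers. In copy $i$, use the parameter $\|W^i\|_p\,a(W^i/\|W^i\|_p)$ and the features $\|X^i\|_q\,\Phi_l(X^i/\|X^i\|_q)$, with zero matrices mapped to zero.

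The regularizer is 2-homogeneous, so the bounds on $\Lambda$, $s_l$ and $F_l$ are unchanged. The approximation error is multiplied by $\sum_i\|W^i\|_p\|X^i\|_q\le1$. ∎

### C.3 Proof of Theorem 7

**Part 1.** Apply Theorem 2 with $k=1$ and $\gamma=64\alpha$, so that $\omega=4\alpha$. For suitable absolute constants $c$ and $C$, its hypotheses hold whenever $d\ge C/\alpha^2$, $m\le c/\alpha^2$ and $N\le c\,d^{1/4}/\alpha^{3/2}$. The expected excess risk is then at least $(\frac13-\frac1{20})\omega>\alpha$.

**Part 2.** For a feature $X$, let
$$\bar X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}.$$
This matrix has trace zero and operator norm at most one. Let $\mathcal P$ be the set of positive semidefinite $2d\times2d$ matrices of trace one. For $W=\sum_i\sigma_iu_iv_i^\top$ with $\|W\|_1\le1$, the matrix
$$P_W=\sum_i\frac{\sigma_i}2\binom{u_i}{v_i}\binom{u_i}{v_i}^{\!\top}+\frac{1-\|W\|_1}{2d}\,I$$
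lies in $\mathcal P$ and satisfies $\langle P_W,\bar X\rangle=\langle W,X\rangle$. It therefore suffices to compete with $\mathcal P$.

Let $P$ minimize $\hat L(P)+\lambda\operatorname{tr}(P\ln P)$ over $\mathcal P$, with $\lambda=\alpha/\ln(2d)$. It is positive definite, because the regularizer has infinite slope at the boundary. Let $P'$ be the minimizer for a neighboring dataset, and put $\Delta=\sqrt P-\sqrt{P'}$. Then
$$4\lambda\|\Delta\|_2^2\le\lambda\langle P-P',\ln P-\ln P'\rangle\le\frac2n\|P-P'\|_1\le\frac4n\|\Delta\|_2 .$$
For the first inequality, expand in the two eigenbases and use $(a-a')\ln(a/a')\ge4(\sqrt a-\sqrt{a'})^2$. The second is the sum of the two first-order optimality conditions. The third follows from $P-P'=\Delta\sqrt P+\sqrt{P'}\Delta$.

Hence $\|\Delta\|_2\le1/(\lambda n)$ and $\|P-P'\|_1\le2/(\lambda n)$. As in Lemma A.6, the expected excess risk of $P$ is at most $\lambda\ln(2d)+2/(\lambda n)$.

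Let $k=\lceil\alpha^{-2}\rceil$ and release $Y=\sqrt P\,G+\sigma G'$, where $G,G'$ are independent $2d\times k$ standard Gaussian matrices. For a fixed neighboring pair, Gaussian concentration gives
$$\|\Delta G\|_2\le\frac{\sqrt k+\sqrt{2\ln(2/\delta)}}{\lambda n}$$
with probability at least $1-\delta/2$. Conditioning on $G$ and applying Fact A.1 with $\delta/2$, the release is $(\epsilon,\delta)$-DP for some $\sigma=\tilde O(\sqrt k/(\lambda N))$.

Output $\hat f(X)=\langle YY^\top,\bar X\rangle/k$. Given the data, the columns of $Y$ are i.i.d. centered Gaussians with covariance $\Sigma=P+\sigma^2I$. Since $\bar X$ has trace zero, $\hat f(X)$ has mean $\langle P,\bar X\rangle$. Its variance is
$$\frac2k\operatorname{tr}(\Sigma\bar X\Sigma\bar X)\le\frac2k\|\Sigma\|_2^2\le\frac2k\big(1+\sigma^2\sqrt{2d}\big)^2.$$
For a suitable $N=\tilde O(d^{1/4}/\alpha^2)$, we have $\sigma\le d^{-1/4}$ and $1/(\lambda n)\le\alpha$. The expected excess risk is then $O(\alpha)$, and rescaling $\alpha$ proves the claim.

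**Part 3.** Let $r'=\max\{2,\log_2d\}$ and let $r$ be its conjugate. Take $E=\mathbb R^{d\times d}$ with $\|\cdot\|=\|\cdot\|_r$, and set
$$\Psi=\tfrac{r'-1}2\|\cdot\|_r^2,\qquad\Lambda=r'/2,\qquad\ell=0,\qquad\Phi_0=0,\qquad\Phi_1(X)=X.$$
The set $\mathcal C$ contains the nuclear-norm ball. Since $\|X\|_{r'}\le d^{1/r'}\le2$, we may take $s_0=\tau=2$ and $F_0=0$. For $m\le N$, Theorem 4 gives excess risk
$$\tilde O\Big(\sqrt{\log(2d)}\,\big(N^{-1/2}+(m+1)^{-1/2}\big)\Big),$$
which proves the claim. ∎
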